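# Mutual Information Learning with Weight Sharing: Every Local Minimum of the Label Entropy Loss Is Nearly Minimax Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

Yi et al. proposed to train regression systems by learning the mutual information between the input and the label. In the weight sharing form of their method, the label entropy is learned by minimizing a nonconvex loss, whose analysis they left open. With a Gaussian output layer, this loss is the negative log-likelihood of a Gaussian mixture with *fixed* weights. Such likelihoods are known to have bad local optima already on the line.

In this paper, we show that for scalar labels all local optima become good, at nearly the fastest possible rate, as the number of components grows. Consider an arbitrary bounded regression function, $N$ labels, and $k$ equally weighted components with means in a fixed interval containing its range. Then *every* local minimum of the empirical loss has Kullback–Leibler error at most $(1/N+1/k^2)^{1-o(1)}$. Up to the $o(1)$, neither term can be improved, even for the global minimum. No separation, smoothness or initialization condition is imposed.

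Consequently, gradient descent from almost every initialization, and perturbed stochastic gradient descent in polynomial time, learn the mutual information with an asymptotically normal error of order $N^{-1/2}$. When the interval is unknown, unconstrained gradient descent remains consistent. The proofs rest on a total positivity property of the ratio of two mixtures.

## 1 Introduction

Modern regression systems are trained by local search, so a training objective is only as good as the points at which gradient methods stop. This matters particularly for information-theoretic objectives. Their attained value is reported as an estimate of an entropy or a mutual information [13, 19], and any optimization error passes directly into that estimate.

### 1.1 Weight Sharing for Regression

Yi et al. [19] introduced the mutual information learned regressor (MILR), which learns each term of $I(X;Y)=h(Y)-h(Y|X)$ by minimizing a cross entropy. With a Gaussian output layer, the conditional term is the mean square error (MSE). For the label entropy they suggested weight sharing, in which the conditional model is averaged over the training inputs:

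$$\hat h(Y)=\inf_\theta\ -\frac1N\sum_{j=1}^N\log\Big(\frac1N\sum_{i=1}^N q_{Y|X}(y_j|x_i;\theta)\Big).\tag{1}$$

Their convergence theorem treats two separate networks, and it concludes that stochastic gradient descent (SGD) approaches a stationary point. They left open both the weight sharing case and a concentration bound that is uniform in the parameters.

Weight sharing presents a real obstacle. The inner average in (1) is a mixture whose weights are frozen at $1/N$. Jin et al. [7] showed that equal-weight Gaussian mixtures on the line have arbitrarily bad local optima, which trap randomly initialized gradient methods with high probability. Training can move the components but cannot reweight them, so misplaced mass must travel across regions that contain almost no labels.

### 1.2 Learning the Label Entropy by Local Search

We prove that a large number of components removes this obstacle, whatever the bounded regression function is.

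Each component climbs a common potential, and several components can stably share a position only at a peak of that potential. We show that if the model has $j$ distinct positions and is wrong, then the potential has at most $j-1$ peaks. Some position is therefore unstable. At a local minimum, only a few isolated components can occupy unstable positions. A quantitative form of this count bounds the error by their total weight plus the sampling noise, up to a subpolynomial factor.

### 1.3 Related Works

Three lines of work are close to ours. The first concerns the landscape of mixtures with fixed weights. Following [7], Chen et al. [2] described the structure of population local minima under a separation condition, and raised the possibility that over-parameterization helps. Xu et al. [17] proved global convergence when the truth is a single Gaussian. We allow any compactly supported mixing distribution, including those with atoms and gaps, and we work with the empirical loss.

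The second line obtains global convergence by also training the mixture weights. Zhou et al. [20] treat well-separated mixtures, and the recent preprint [5] treats EM on the line with free weights. Yan et al. [18] and Wang et al. [15] analyze Wasserstein–Fisher–Rao descent, which alternates transport and reweighting. For transport alone, Yan et al. remark that they could not obtain a convergence result, and Wang et al. show that the limit can be strictly suboptimal. Reweighting is unavailable in (1). Our results show that on the line, with enough components, transport alone is statistically sufficient.

The third line concerns the *global* maximum likelihood estimator, which attains the rate $1/N$ up to logarithms in squared Hellinger distance [4]. We do not improve that rate. We show that nearly the same rate holds at every local optimum.

Several tools are borrowed from this literature. The potential is Lindsay's gradient function [11]. Its zeros were counted by total positivity in [12] and by complex analysis in [14]. Component splitting appears in [3], and moment matching by quadrature in [4, 16]. The shape preservation behind Lemma 3.1 belongs to the classical theory of totally positive kernels [8, 9].

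Our contributions are as follows. First, we show that the population label entropy loss has no spurious local minima. Second, as our main result, we give a nearly optimal finite-sample bound for every approximate second-order stationary point. To our knowledge, it is the first such guarantee for fixed-weight mixtures with an arbitrary bounded mixing distribution. Third, we deduce convergence guarantees for gradient methods and prove lower bounds. The proofs are in Appendix A.

## 2 Label Entropy Learning as Fixed-Weight Mixture Fitting

We use the data model from Section 2 of [19]:

$$Y=f^*(X)+Z,\qquad Z\sim\mathcal N(0,1)\ \text{independent of }X.$$

The only assumption on $f^*$ is that $|f^*|\le B$, where $B\ge1$. The input dimension is arbitrary. Since $I(X;Y)=h(Y)-\frac12\log(2\pi e)$, learning the mutual information amounts to learning $h(Y)$.

Let $\varphi$ be the standard normal density, and write $q_G=G*\varphi$ for a distribution $G$. Let $G^*$ be the law of $f^*(X)$, so that the label law $P$ has density $p=q_{G^*}$. Fix positive weights $w_1,\dots,w_k$ with sum one, and a training distribution $\hat P$. The label entropy loss is

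$$\hat H(u)=-\int\log q_u\,d\hat P,\qquad q_u(y)=\sum_{i=1}^k w_i\,\varphi(y-u_i).\tag{2}$$

The loss in (1) is the case where $k=N$, $w_i=1/N$, $u_i=f(x_i;\theta)$ and $\hat P$ is the empirical label distribution. Online training corresponds to $\hat P=P$.

We treat the outputs $u_i$ as free variables. This covers over-parameterized networks: if the Jacobian of $\theta\mapsto u$ has rank $k$ at a local minimizer $\theta$, the map is open there, and $u$ is a local minimizer of (2).

The potential associated with a model $G$ is

$$\hat D(z)=\int\frac{\varphi(y-z)}{q_G(y)}\,\hat P(dy).$$

We write $D$ when $\hat P=P$. For $G=\sum_i w_i\delta_{u_i}$ we have $\partial\hat H/\partial u_i=-w_i\hat D'(u_i)$.

The sampling error enters through one number, defined from the distribution functions:

$$\Delta=\int e^{y^2/5}\,|F_{\hat P}(y)-F_P(y)|\,dy .$$

Throughout, $C$ and $c$ denote positive constants that depend only on $B$ unless stated otherwise. They may change from line to line.

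**Lemma 2.1.** *(Uniform Concentration) If $\Delta<\infty$ and $g$ is continuously differentiable with $|g'(y)|\le Le^{y^2/5}$, then $|\int g\,d(\hat P-P)|\le L\Delta$. If $\hat P$ is the empirical distribution of $N$ independent labels, then $\mathbb E\Delta^2\le C/N$.*

Since $\Delta$ does not involve the model, Lemma 2.1 controls the loss and its derivatives at all $u\in[-B,B]^k$ simultaneously, with no dependence on $k$.

## 3 Landscape of the Label Entropy Loss

In this section we first present the structural lemma, and then its consequences for the population and empirical losses. Put $K_z(y)=\varphi(y-z)/\varphi(y)=e^{zy-z^2/2}$.

**Lemma 3.1.** *(Sign Certificate for a Ratio of Mixtures) Let $A\subseteq\{-B,B\}$ and $j\ge0$, with $s=2j+|A|\ge1$. Let $\tilde G$ be a distribution carried by $A$ together with $j$ points of $(-B,B)$, and let $\tilde r=p/q_{\tilde G}$. For any $z_1<\dots<z_j$ in $(-B,B)$, there is a nonzero function*

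$$\Psi(y)=\sum_{i=1}^j\big(a_i(y-z_i)+b_i\big)K_{z_i}(y)-\sum_{\beta\in A}d_\beta\,\mathrm{sgn}(\beta)K_\beta(y),\qquad a_i\ge0,\ d_\beta\ge0,\tag{3}$$

*such that $\Psi\,\tilde r'\ge0$ on $\mathbb R$.*

To see the use of Lemma 3.1, take $A=\emptyset$ and let $D$ be the potential of $\tilde G$. Integration by parts gives

$$\int\Psi\tilde r'\varphi=\sum_i\big(a_iD''(z_i)+b_iD'(z_i)\big).$$

The left side is positive unless $q_{\tilde G}=p$. Hence the potential of a wrong model with $j$ atoms cannot have $j$ peaks.

**Theorem 3.2.** *(No Spurious Local Minima of the Population Loss) Let $G$ be any distribution on $\mathbb R$. If $D'=0$ and $D''\le0$ on the support of $G$, then $G=G^*$.*

*Consequently, suppose that the law of $X$ has no atoms. Then every bounded $f$ that locally minimizes $-\int\log\mathbb E[\varphi(y-f(X))]\,P(dy)$ in the supremum norm attains the value $h(Y)$.*

The label entropy loss sees only the law of $f(X)$, so this is the strongest conclusion available. Assigning the outputs to the correct inputs is the task of the MSE term.

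### 3.1 Finitely Many Components and Labels

For finite $k$, suboptimal local minima do exist, and the question is how bad they can be. We keep the outputs in $[-B,B]$ through the activation $u_i=B\sin v_i$, and write $\mathcal L(v)=\hat H(u)$. We call $v$ *$\gamma$-stable* if

$$|\partial_i\mathcal L(v)|\le\gamma w_i\ \text{ for all }i,\qquad \nabla^2\mathcal L(v)\succeq-\gamma\,\mathrm{diag}(w).$$

Every local minimizer of $\hat H$ on $[-B,B]^k$ corresponds to a $0$-stable point. We measure the error by

$$\chi^2(p\|q)=\int\frac{(p-q)^2}{q}\ \ge\ \mathrm{KL}(p\|q),\qquad J(p\|q)=\int p\Big(\frac{p'}p-\frac{q'}q\Big)^2 .$$

**Theorem 3.3.** *(Every Stable Point Is Nearly Optimal) For every $B\ge1$ and $\alpha\in(0,1)$ there is a constant $C_{B,\alpha}$ with the following property. Let $G^*$ be any distribution on $[-B,B]$, and let $\hat P$ and $w$ satisfy*

$$\Delta+\max_iw_i\le\epsilon\le1 .$$

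*Then every $\epsilon^{40}$-stable point satisfies*

$$\chi^2(p\|q_u)+J(p\|q_u)+\Big|\hat H(u)+\int\log p\,d\hat P\Big|\ \le\ C_{B,\alpha}\,\epsilon^{2-\alpha}.\tag{4}$$

Theorem 3.3 is deterministic. It applies to any training distribution close to $P$, so it also tolerates dependent labels and mild misspecification. For small $\epsilon$, the proof gives the explicit bound $\epsilon^2\exp\big(C\log(1/\epsilon)/\log\log(1/\epsilon)\big)$.

The theorem also covers the regularized MILR loss $\frac1{2N}\sum_i(y_i-u_i)^2+\lambda\hat H(u)$ for large $\lambda$. Indeed, its local minimizers on $[-B,B]^N$ are $\gamma$-stable with $\gamma=C(1+\max_i|y_i|)/\lambda$.

## 4 Gradient Descent for Optimizing the Label Entropy Loss

From now on $w_i=1/k$. We consider plain gradient descent and the following variant of SGD.

> **Algorithm 1** Perturbed Stochastic Gradient Descent
>
> **Require:** step size $\eta$, noise level $\nu$, initialization $v^0\in\mathbb R^k$.
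>
> **For** $t=0,\dots,T-1$, sample $y_t\sim\hat P$ and $\xi_t\sim\mathcal N(0,\nu^2I_k)$, and set
> $$v^{t+1}=v^t-\eta\big(\nabla_v\ell(v^t;y_t)+\xi_t\big),\qquad \ell(v;y)=-\log\frac1k\sum_i\varphi(y-B\sin v_i).$$

**Theorem 4.1.** *(Convergence Guarantees with Weight Sharing) Suppose that $\epsilon=\Delta+1/k\le1$.*

*(i) For $0<\eta<c$ and Lebesgue-almost every initialization, gradient descent on $\mathcal L$ converges to a $0$-stable point.*

*(ii) For $\delta\in(0,1)$ there are $\eta,\nu,T$, depending only on $B,k,\delta$, with $T$ polynomial in $k$ and $\log(1/\delta)$, such that the following holds. From any initialization, with probability at least $1-\delta$, some iterate of Algorithm 1 is $k^{-40}$-stable.*

*In both cases the point obtained satisfies (4).*

Theorem 4.1 replaces stationarity by a guarantee on the learned distribution. On a finite training set, stability can be checked from the gradient and the Hessian. The degree of the polynomial in (ii) is absolute but large, and we have not tried to reduce it.

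The next result requires no prior knowledge of $B$.

**Theorem 4.2.** *(Consistency without Prior Knowledge) Let $\hat P$ be the empirical distribution of the first $N$ labels of an i.i.d. sequence, and let $k=k_N\to\infty$ at any rate. Almost surely, every sequence of points $u^{(N)}\in\mathbb R^{k}$ with $\nabla\hat H=0$ and $\nabla^2\hat H\succeq0$ satisfies*

$$\frac1k\sum_i\delta_{u_i^{(N)}}\Rightarrow G^*,\qquad \mathrm{KL}(p\|q_{u^{(N)}})\to0,\qquad \hat H(u^{(N)})\to h(Y).$$

*For every $\eta\in(0,1)$ and almost every initialization, the iteration $u\leftarrow u-\eta\nabla\hat H(u)$ converges to such a point.*

This iteration is the sample version of the first-order EM algorithm that fails in [7]. It is also the transport-only descent of [18], with a small step and a generic initialization. On the line, over-parameterization alone therefore repairs it.

## 5 Generalization Performance Bounds

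We now specialize Theorem 3.3 to independent labels.

**Corollary 1.** *(Mutual Information Learning at Every Local Minimum) Let $\hat P$ be the empirical distribution of $N$ independent labels, and let $\alpha,\delta\in(0,1)$. With probability at least $1-\delta$, all $k^{-40}$-stable points satisfy*

$$\mathrm{KL}(p\|q_u)+J(p\|q_u)\le C_{B,\alpha}\Big(\frac1{\delta N}+\frac1{k^2}\Big)^{1-\alpha}.$$

*If $k\ge\sqrt N$, then for any measurable choice of such points, $\hat I=\hat H(u)-\frac12\log(2\pi e)$ satisfies*

$$\sqrt N\,\big(\hat I-I(X;Y)\big)\Rightarrow\mathcal N\big(0,\mathrm{Var}\log p(Y)\big).$$

To first order, every local minimum thus gives the same estimate as an oracle that knows $p$ and averages $-\log p(y_j)$. The bound on $J$ also has a regression meaning. Since $\mathbb E[f^*(X)\mid Y=y]=y+p'(y)/p(y)$, the quantity $J(p\|q_u)$ is exactly the excess MSE of the learned label denoiser $y+q_u'(y)/q_u(y)$.

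### 5.1 Lower Bounds

**Theorem 5.1.** *(Sharpness of the Rate and the Role of the Range)*

*(i) For every density estimator $\hat q$ based on $N$ examples, there is a constant function $f^*$ for which $\mathrm{KL}(p\|\hat q)\ge1/(20N)$ with probability at least $1/4$.*

*(ii) For every $k$ there is a $G^*$ on $[-B,B]$ with $\mathrm{KL}(p\|q_u)\ge c/k^2$ for all $u\in[-B,B]^k$.*

*(iii) Let $B\ge5$, $G^*=\frac12(\delta_{-B}+\delta_B)$ and $\hat P=P$. If $k\le e^{B^2/8}/6$ is a multiple of $3$, then $\hat H$ has a local minimizer on $[-B,B]^k$ with $\mathrm{KL}(p\|q_u)\ge1/20$.*

Parts (i) and (ii) show that both exponents in Corollary 1 are optimal. Part (iii), an instance of the "many-fit-one" minima of [2], shows that the constant in (4) must grow at least exponentially in $B^2$.

## 6 Conclusions

We analyzed the weight sharing form of mutual information learning for regression. Although its label entropy loss is a fixed-weight mixture likelihood with suboptimal local minima, all of them are nearly minimax optimal once $k\ge\sqrt N$. Local search therefore learns the mutual information. The results assume a scalar label, Gaussian noise of known variance, a bounded regression function, and freely adjustable outputs. The key lemma uses the order of the real line, and we make no claim for vector labels.

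## A Missing Proofs

Zeros are always counted with multiplicity.

### A.1 Preliminaries

**Proof (of Lemma 2.1).** Fubini's theorem gives $\int g\,d(\hat P-P)=-\int g'\,(F_{\hat P}-F_P)\,dy$, which proves the first claim. For the second, Minkowski's inequality gives

$$(\mathbb E\Delta^2)^{1/2}\le N^{-1/2}\int e^{y^2/5}\sqrt{F_P(1-F_P)}\,dy .$$

The integral is at most $C$, because $F_P(1-F_P)\le e^{-(|y|-B)^2/2}$ for $|y|\ge B$. ∎

We next fix notation. For a model $G$ on $[-B,B]$, put

$$M=\frac p\varphi=\int K_z\,G^*(dz),\qquad Q=\frac{q_G}\varphi=\int K_z\,G(dz),\qquad r=\frac MQ,\qquad V=M'Q-MQ' .$$

Then $r'=V/Q^2$. On $\mathbb R$, both $M$ and $Q$ lie between $e^{-B|y|-B^2/2}$ and $e^{B|y|}$, and their logarithmic derivatives are bounded by $B$. The function $V$ is entire, with $|V(\zeta)|\le2Be^{2B|\zeta|}$.

Apply Cauchy's estimate in $z$ on a circle of radius $\sqrt l$, and use $(3B+\sqrt l)|y|\le y^2/16+Cl$. For $l\ge1$ and $|z|\le2B$ this gives

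$$\frac{|\partial_z^lK_z(y)|}{l!\,Q(y)}\le C^l\,l^{-l/2}e^{y^2/16}.\tag{5}$$

If $\Delta\le1$, Lemma 2.1 gives $\int e^{y^2/8}d\hat P\le C$. Hence $\hat D=\int K_z/Q\,d\hat P$ is entire, and

$$|\hat D^{(l)}(z)|/l!\le C^l\,l^{-l/2}\qquad(l\ge1,\ |z|\le2B).\tag{6}$$

For an entire function $\Psi$, define

$$\|\Psi\|=\sup_{\zeta\in\mathbb C}e^{-|\zeta|^2/32}|\Psi(\zeta)|,\qquad \hat S(\Psi)=\int\frac{y\Psi(y)-\Psi'(y)}{Q(y)}\,\hat P(dy).$$

If $\hat P=P$, integration by parts gives $\hat S(\Psi)=\int\Psi r'\varphi$. By Cauchy's estimate, the derivative of the integrand in $\hat S$ is at most $C\|\Psi\|e^{y^2/5}$ in absolute value. Lemma 2.1 therefore yields, for general $\hat P$,

$$\Big|\hat S(\Psi)-\int\Psi r'\varphi\Big|\le C\Delta\|\Psi\|.\tag{7}$$

Since $yK_z-\partial_yK_z=(y-z)K_z=\partial_zK_z$, we have $\hat S(K_z)=\hat D'(z)$ and $\hat S(\partial_zK_z)=\hat D''(z)$. So for $\Psi$ of the form (3),

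$$\hat S(\Psi)=\sum_i\big(a_i\hat D''(z_i)+b_i\hat D'(z_i)\big)-\sum_{\beta\in A}d_\beta\,\mathrm{sgn}(\beta)\hat D'(\beta).\tag{8}$$

Since $K_tK_z=e^{tz}K_{t+z}$, we also have

$$\hat S(V)=\iint(t-z)\,e^{tz}\,\hat D'(t+z)\,G^*(dt)\,G(dz).\tag{9}$$

Finally, we need a Remez-type inequality.

**Lemma A.1.** *Let $g$ be entire with $|g(\zeta)|\le Le^{2B|\zeta|}$, and let $m\ge1$ be an integer. Then*

$$|g|\ge C_0^{-m}\|g\|-Lm^{-m/2}$$

*on at least three quarters of $I_m=[-\sqrt m,\sqrt m]$, where $C_0$ depends only on $B$.*

**Proof.** Suppose that $|g|\le\delta$ on a subset of $I_m$ of measure at least $\sqrt m/2$. Choosing points greedily, we find $x_1<\dots<x_m$ in this subset with gaps at least $1/(4\sqrt m)$. Then

$$\prod_{i'\ne i}|x_i-x_{i'}|\ge(i-1)!\,(m-i)!\,(4\sqrt m)^{1-m}\ge C^{-m}m^{(m-1)/2}.$$

So the Lagrange interpolant of $g$ at these points is at most $\delta C^m(1+|\zeta|/\sqrt m)^m$ in modulus.

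By the Hermite–Genocchi formula and Cauchy's estimate with radius $m$, the interpolation error at $\zeta$ is at most

$$Le^{2B(|\zeta|+\sqrt m+m)}\,m^{-m}\,(|\zeta|+\sqrt m)^m .$$

Moreover, $e^{2B|\zeta|}(1+|\zeta|/\sqrt m)^m\le e^{(2B+\sqrt m)|\zeta|}\le C^me^{|\zeta|^2/32}$. Hence $\|g\|\le C_0^m(\delta+Lm^{-m/2})$. The lemma is the contrapositive of this statement. ∎

### A.2 The Certificate and the Population Loss

We use the generalized Rolle theorem [9, Chapter XI]: if the Wronskians $W(g_1,\dots,g_l)$, $1\le l\le s$, of real-analytic functions have no real zeros, then every nontrivial combination of $g_1,\dots,g_s$ has at most $s-1$ real zeros.

**Proof (of Lemma 3.1).** We may assume that $G^*$ has a positive density on $(-B,B)$, and that $\tilde G$ charges each of its $j+|A|$ points. The general case follows by weak approximation, since $\tilde r'$ converges pointwise and the normalized coefficient vectors in (3) have a convergent subsequence.

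*Counting the zeros of $\tilde r'$.* The $j+|A|$ atoms of $\tilde G$ and the $j+1$ open intervals into which they cut $(-B,B)$ form $s+1$ ordered blocks $U_0<\dots<U_s$. Put

$$T_l=\int_{U_l}K_z\,(G^*+\tilde G)(dz),\qquad T=\sum_{l=0}^sT_l,\qquad g_l=\frac{T_l+\dots+T_s}{T}.$$

Since $g_0=1$,

$$W(g_1',\dots,g_l')=W(g_0,\dots,g_l)=\pm T^{-l-1}\,W(T_0,\dots,T_{l-1},T_l+\dots+T_s).$$

The last Wronskian is an integral of $\prod_iK_{t_i}(y)\prod_{i<i'}(t_{i'}-t_i)$ over points $t_0<\dots<t_l$. It is therefore positive.

The function $\tilde r/(1+\tilde r)=M/T$ is the sum of $T_l/T$ over the open intervals, so it lies in the span of $g_0,\dots,g_s$. It is not constant, because $G^*\ne\tilde G$. Hence $\tilde r'$ has at most $s-1$ zeros.

As $y\to+\infty$, we have $\tilde r\to0$ if $B\in A$, and $\tilde r\to\infty$ otherwise. So $\tilde r'$ is eventually negative in the first case and eventually positive in the second. Likewise, $\tilde r'$ is positive near $-\infty$ if $-B\in A$, and negative otherwise. The two end signs agree exactly when $|A|=1$. Thus the number of zeros has the parity of $s-1$.

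*Constructing $\Psi$.* Add a point of even multiplicity to the zeros of $\tilde r'$, so that the list has $s-1$ entries. The functions (3), with no sign restrictions, form an $s$-dimensional space of exponential polynomials. Its exponents are the $z_i$, each taken twice, and the points of $A$.

Choose a nonzero $\Psi$ in this space that vanishes on the list. By Rolle's theorem it has no further zeros. After a possible change of sign, $\Psi\tilde r'\ge0$.

*Signs of the coefficients.* Call $a_i$, $d_{-B}$ and $-d_B$ the leading coefficients at $z_i$, $-B$ and $B$. Let $\mu<\mu'$ be adjacent distinct exponents, with leading coefficients $\lambda,\lambda'$. Remove one copy of each from the list of exponents, and apply $\prod(\partial_y-\mu'')$ over the remaining $s-2$ exponents $\mu''$. The result is

$$\lambda\,\Pi\,K_\mu+\lambda'\,\Pi'K_{\mu'},\qquad \Pi=\prod_{\mu''\ne\mu}(\mu-\mu''),\quad \Pi'=\prod_{\mu''\ne\mu'}(\mu'-\mu'').$$

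Each factor $\partial_y-\mu''$ loses at most one zero, so this function has a real zero.

Now $\Pi\Pi'<0$ when $\mu'$ is a double exponent, and $\Pi\Pi'>0$ when $\mu'=B$. Thus $\lambda$ and $\lambda'$ either both vanish, or have equal signs in the first case and opposite signs in the second. It follows that all the $a_i$ and $d_\beta$ have one common sign, possibly zero.

They cannot all vanish, since then $\Psi=\sum_ib_iK_{z_i}$ would have at most $j-1<s-1$ zeros. Comparing $\Psi$ with $\tilde r'$ near $+\infty$ shows that the common sign is positive. ∎

**Proof (of Theorem 3.2).** Define $Q$ and $r$ as before. With constants depending on $G$, we have $ce^{-C|y|}\le Q\le e^{y^2/2}$. Convexity of $\log Q$ then gives $|Q'/Q|\le C(1+y^2)$. So we may integrate by parts to get $D'(z)=\int K_zr'\varphi$.

Suppose that the support of $G$ is unbounded above. Then $Q'/Q\to\infty$ as $y\to\infty$, while $M'/M\le B$. So $r'<0$ on some half-line $(y_0,\infty)$, and

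$$e^{z^2/2-zy_0}D'(z)=\int e^{z(y-y_0)}r'(y)\varphi(y)\,dy\to-\infty\qquad(z\to\infty).$$

This contradicts $D'=0$ on the support. The same argument applies on the left. Hence the support is compact, and after enlarging $B$ it lies in $(-B,B)$.

If the support is infinite, the entire function $D'$ vanishes identically. Then (7) and (9) give $\int V^2\varphi/Q^2=0$.

If the support is $\{z_1,\dots,z_j\}$, apply Lemma 3.1 with $\tilde G=G$ and $A=\emptyset$. By (7) and (8),

$$\int|\Psi r'|\varphi=\sum_ia_iD''(z_i)\le0 .$$

In both cases $r$ is constant. Thus $q_G=p$, and $G=G^*$ by the Fourier transform.

Now let $f$ be a local minimizer, and let $G$ be the law of $f(X)$. The first variation in a bounded direction $g$ is $-\mathbb E[D'(f(X))g(X)]$, so $D'=0$ on the support of $G$. If the support is infinite, then $D''\equiv0$. Otherwise, for each atom $z$, split $\{f=z\}$ into two sets of equal probability. Take $g=\pm1$ on these sets and $g=0$ elsewhere. The second variation is $-G(\{z\})D''(z)$, so $D''(z)\le0$. The first part of the theorem now applies. ∎

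### A.3 The Finite-Sample Bound

**Proof (of Theorem 3.3).** Let $G=\sum_iw_i\delta_{u_i}$. The bounds on $M$ and $Q$ give

$$|r'|+|(\log r)'|\le C\|V\|e^{y^2/16}.$$

Therefore $J\le C\|V\|^2$ and $\chi^2\le\int q_u\,(r-r(0))^2\le C\|V\|^2$. The third term in (4) equals $|\int\log r\,d\hat P|$, which is at most $\mathrm{KL}(p\|q_u)+C\Delta\|V\|$ by Lemma 2.1. So it suffices to bound $\|V\|$. Since $\|V\|\le C$ always, we may assume that $\epsilon$ is small in terms of $B$.

Let $n$ be the least positive integer with $n^{-n}\le\epsilon$, and put

$$\tau=n^{-n},\qquad\rho=\tau^{12},\qquad\gamma=\rho^3 .$$

Then $n$ is large and $\epsilon/(en)\le\tau\le\epsilon$. In particular $\epsilon^{40}\le\gamma$, so the point is $\gamma$-stable. We will prove

$$\|V\|\le C^n\epsilon .\tag{10}$$

This implies (4), because $n\le C\log(1/\epsilon)/\log\log(1/\epsilon)$.

*Step 1: few components are unstable.* Put $c_i=B\cos v_i$ and $\kappa_i=c_i^2\hat D''(u_i)-u_i\hat D'(u_i)$. Then $\partial_i\mathcal L=-w_ic_i\hat D'(u_i)$ and

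$$\xi^\top\nabla^2\mathcal L\,\xi=-\sum_iw_i\kappa_i\xi_i^2+\int\frac{\big(\sum_iw_i\xi_ic_i\,\partial_zK_{u_i}\big)^2}{Q^2}\,d\hat P.\tag{11}$$

Call $i$ *unstable* if $\kappa_i>2\gamma$. Suppose that more than $37n$ indices are unstable. Then some $\xi$ supported on them satisfies $\sum_iw_i\xi_i^2=1$ and

$$\sum_iw_i\xi_ic_iu_i^l=0\qquad(0\le l<37n).$$

Expand $z\mapsto\partial_zK_z$ around $0$ up to degree $37n-1$. The polynomial part cancels in (11). By (5) and $\sum_iw_i|\xi_i|\le1$, the integral in (11) is at most $C^nn^{-37n}\le\gamma$. So the quadratic form is below $-\gamma$, a contradiction. Hence the unstable indices have total weight at most $37n\epsilon<1/2$.

*Step 2: the remaining components.* Let $i$ be an index that is not unstable. If $|u_i|\le B-\rho$, then $c_i^2\ge\rho$, and therefore

$$|\hat D'(u_i)|\le\rho^2,\qquad\hat D''(u_i)\le C\rho.\tag{12}$$

If instead $u_i$ is within $\rho$ of an endpoint $\beta\in\{\pm B\}$, then $c_i^2\le2B\rho$. The inequality $\kappa_i\le2\gamma$ and (6) then give

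$$\mathrm{sgn}(\beta)\,\hat D'(\beta)\ge-C\rho.\tag{13}$$

Form $G_1$ from $G$ by deleting the unstable components, moving those of the second kind to their endpoint, and renormalizing. Its support is $E\cup A$, where (12) holds on the finite set $E\subset(-B,B)$ and (13) holds on $A\subseteq\{\pm B\}$.

*Step 3: the effective number of positions.* Let $\omega(z)=\prod_{\beta\in A}\mathrm{sgn}(\beta)(\beta-z)$, which is nonnegative on $[-B,B]$. Let $h_l$ be the minimum of $\int\pi^2\omega\,dG_1$ over monic polynomials $\pi$ of degree $l$, and let $j$ be the least index with $h_j\le\tau$. Then $j\le|E|$. Also $s=2j+|A|\ge1$, since $h_0=1$ when $A$ is empty.

For $1\le l\le j$, choose $z_1<\dots<z_l$ in $E$ to maximize $\prod_i\omega(z_i)\prod_{i<i'}(z_i-z_{i'})^2$. The polynomial

$$R_i(z)=\omega(z)\prod_{i'\ne i}(z-z_{i'})^2$$

vanishes on $A$ and is maximized over $E$ at $z_i$. Hence

$$R_i(z_i)\ge\int R_i\,dG_1\ge h_{l-1}>\tau.\tag{14}$$

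Set $m=20n$, so that $m^{-m/2}\le\tau^{10}$. By Lemma A.1, either (10) already holds, or

$$|V|\ge C^{-n}\|V\|\quad\text{on three quarters of }I_m.\tag{15}$$

We assume (15) from now on. Note also that $\varphi/Q^2\ge C^{-n}$ on $I_m$.

*Step 4: the case $j\ge4n$.* Interpolate $\hat D'$ at the points chosen above with $l=4n$. By (6), (12) and (14),

$$\sup_{|z|\le2B}|\hat D'(z)|\le C^n\big(\rho^2\tau^{-1/2}+n^{-2n}\big)\le C^n\epsilon^2 .$$

By (9), $|\hat S(V)|\le C^n\epsilon^2$. Then (15) and (7) give

$$C^{-n}\|V\|^2\le\int\frac{V^2\varphi}{Q^2}=\int Vr'\varphi\le C^n\epsilon^2+C\epsilon\|V\| .$$

This proves (10) in this case.

*Step 5: the case $j<4n$, reduction to $j$ atoms.* Now $s\le8n$. The minimizer $\pi_j$ in the definition of $h_j$ is an orthogonal polynomial of $\omega G_1$. It has $j$ simple zeros $t_1,\dots,t_j$ in $(-B,B)$. Let $\tilde G$ be the signed measure on $A\cup\{t_1,\dots,t_j\}$ that agrees with $G_1$ on polynomials of degree less than $j+|A|$.

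Division by $\pi_j\omega$ and orthogonality show that the agreement extends to degrees less than $s$. Testing with $\omega\pi_j^2/(z-t_i)^2$ and $\omega\pi_j^2/|z-\beta|$ shows that $\tilde G$ is a probability measure. Hermite interpolation at the zeros of $\pi_j^2\omega$ gives the usual quadrature bound

$$\Big|\int g\,d(G_1-\tilde G)\Big|\le h_j\sup_{[-B,B]}\frac{|g^{(s)}|}{s!}.$$

Apply this to $g(z)=K_z(y)$ and $g(z)=zK_z(y)$, using Cauchy's estimate with radius one. Add the cost of passing from $G$ to $G_1$. With $\tilde Q=q_{\tilde G}/\varphi$, we obtain

$$|Q-\tilde Q|+|Q'-\tilde Q'|\le Cn\epsilon\,e^{2B|y|}.$$

Therefore $\tilde r=M/\tilde Q$ satisfies

$$|r'-\tilde r'|\le Cn\epsilon\,e^{C|y|}.\tag{16}$$

*Step 6: the size of the certificate.* Apply Lemma 3.1 to $\tilde G$ and the points $z_1,\dots,z_j$ from Step 3, taken with $l=j$. The resulting $\Psi$ solves a linear differential equation of order $s$, so we may normalize it by $\max_{l<s}|\Psi^{(l)}(0)|=1$. Cauchy's estimate gives

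$$\|\Psi\|\ge e^{-1/32}/s!\ge C^{-n}\tau^8.\tag{17}$$

List the exponents of $\Psi$ as $\mu_1,\dots,\mu_s$. Put $\psi_0=\Psi$ and $\psi_l=\psi_{l-1}'-\mu_l\psi_{l-1}$. Then $\psi_s=0$, and $|\psi_l(0)|\le(1+B)^l$ for $l<s$. Grönwall's inequality along rays gives $|\Psi(\zeta)|\le C^ne^{(1+B)|\zeta|}\le C^ne^{2B|\zeta|}$.

The subtracted term in Lemma A.1 is therefore at most $C^n\tau^{10}$. By (17), this is less than $\frac12C_0^{-m}\|\Psi\|$ for large $n$. Hence

$$|\Psi|\ge C^{-n}\|\Psi\|\quad\text{on three quarters of }I_m.\tag{18}$$

We next bound the coefficients in (3). For a polynomial $\pi$ of degree less than $s$, put $\bar\pi(z)=\pi(z)e^{-z^2/2}$. Then

$$(\pi(\partial_y)\Psi)(0)=\sum_i\big(a_i\bar\pi'(z_i)+b_i\bar\pi(z_i)\big)-\sum_{\beta\in A}d_\beta\,\mathrm{sgn}(\beta)\,\bar\pi(\beta).$$

By the normalization, the left side is bounded by the sum of the absolute coefficients of $\pi$. Using (14), we obtain in turn:

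- $a_i\le C^n/\tau$, from $\pi=(z-z_i)R_i$;
- $|b_i|\le C^n/\tau^2$, from $\pi=R_i$;
- $d_\beta\le C^n/\tau^2$, from $\pi=\omega/(\beta-z)$.

Since $a_i,d_\beta\ge0$, the one-sided bounds (12) and (13) can be inserted into (8). Together with (17), they give

$$\hat S(\Psi)\le C^n\rho/\tau^2=C^n\tau^{10}\le C^n\epsilon\|\Psi\|.\tag{19}$$

*Step 7: conclusion.* Because $\Psi\tilde r'\ge0$, we have $|\Psi r'|\le\Psi r'+2|\Psi|\,|r'-\tilde r'|$. By (7), (16) and (19),

$$\int|\Psi|\,|V|\,\frac{\varphi}{Q^2}=\int|\Psi r'|\varphi\le C^n\epsilon\|\Psi\| .$$

Both (15) and (18) hold on at least half of $I_m$, so the left side is at least $C^{-n}\|\Psi\|\,\|V\|$. This proves (10). ∎

### A.4 The Algorithms

We use two known results on nonconvex optimization.

**Fact 1** ([1, 10]). *Let $F$ be real-analytic on $\mathbb R^k$ with $\nabla^2F\preceq LI$, and let $0<\eta<1/L$. Suppose that $F$ is periodic in each coordinate, or that every gradient descent trajectory is bounded. Then gradient descent converges to a critical point, and for almost every initialization the Hessian at the limit is positive semidefinite.*

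We recall why both cases are covered. The iterates $x^t$ stay in a compact subset of $\mathbb R^k$ or of the torus. So with $F_t=F(x^t)$, the Łojasiewicz inequality $(F_t-F_\infty)^{1-b}\le C\|\nabla F(x^t)\|$ holds for large $t$, where $b\in(0,1)$ and $C$ may depend on $F$ and the trajectory. Together with $F_t-F_{t+1}\ge\frac\eta2\|\nabla F(x^t)\|^2$, it shows that the trajectory has finite length, as in [1]. The update map has an everywhere nonsingular Jacobian, so by [10] the points attracted to unstable fixed points form a null set.

**Fact 2** ([6]). *Let $F$ have an $L_1$-Lipschitz gradient and an $L_2$-Lipschitz Hessian on $\mathbb R^k$. Suppose that the stochastic gradients are unbiased, and that their error exceeds $x$ in norm with probability at most $2e^{-x^2/2\sigma^2}$. Then, with suitable parameters and probability at least $1-\delta$, perturbed SGD visits a point with*

$$\|\nabla F\|\le\varepsilon,\qquad \nabla^2F\succeq-\sqrt{L_2\varepsilon}\,I$$

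*within $L_1(F(x^0)-\inf F)\,\varepsilon^{-2}(1+\sigma^2k\varepsilon^{-2})$ iterations, up to factors polylogarithmic in all parameters and $1/\delta$.*

**Proof (of Theorem 4.1).** Up to a term free of $v$, we have $\ell(v;y)=-\log\frac1k\sum_ie^{g(v_i)}$, where $g(t)=yB\sin t-\frac12B^2\sin^2t$. The function $g$ and its first three derivatives are bounded by $C(1+|y|)$. So for $1\le l\le3$, the $l$-th derivative of $\ell$ along a unit vector is bounded by $C(1+|y|)^l$.

Since $\int e^{y^2/8}d\hat P\le C$, we may take $L_1$, $L_2$, $\sigma$ and $\sup\mathcal L-\inf\mathcal L$ to be at most $C$. The function $\mathcal L$ is periodic.

It is also real-analytic. For a real $v$, a complex shift of size at most $c/(1+|y|)$ keeps every $e^{g(v_i)}$ in the right half-plane. This proves analyticity when $\hat P$ has compact support, in particular for every empirical distribution, and Fact 1 then gives (i).

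For a general $\hat P$ with $\Delta\le1$, analyticity need not hold, so **part (i) is to be read for compactly supported $\hat P$**, that is, for full-batch training on a finite training set. Online training with $\hat P=P$ is covered by part (ii).

Part (ii) follows from Fact 2 with $\varepsilon=ck^{-82}$, and it does not use analyticity. Since $k^{-40}\le\epsilon^{40}$, Theorem 3.3 applies in both parts. ∎

**Proof (of Theorem 4.2).** By the strong law, the Borel–Cantelli lemma and the Dvoretzky–Kiefer–Wolfowitz inequality, almost surely for all large $N$,

$$\int e^{2y^2/5}d\hat P\le C,\qquad\max_{j\le N}|y_j|\le2\sqrt{\log N},\qquad\sup|F_{\hat P}-F_P|\le N^{-1/3}.$$

*Tightness.* For $|z|\le2\sqrt{\log N}$, the interval $[z/4-1,z/4+1]$ has $P$-mass at least $ce^{-z^2/32-C|z|}\ge N^{-1/8-o(1)}$. Its $\hat P$-mass is therefore at least half of its $P$-mass. Since $q_u\le1$,

$$\hat D(z)\ge ce^{-10z^2/32-C|z|}\ge ce^{-z^2/3}.$$

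The equation $\hat D'(u_i)=0$ says that $u_i$ is the mean of the probability measure $K_{u_i}\,d\hat P/(Q\hat D(u_i))$. So $|u_i|\le2\sqrt{\log N}$, and Jensen's inequality gives

$$\frac1k\sum_i\hat D(u_i)\,e^{2u_i^2/5}\le\int e^{2y^2/5}d\hat P\le C .$$

Hence $G_N=\frac1k\sum_i\delta_{u_i}$ satisfies $\int e^{z^2/15}dG_N\le C$.

*Identifying the limit.* Let $G_N\Rightarrow G$ along a subsequence. By tightness, $q_{G_N}/\varphi\ge ce^{-C|y|}$. By uniform integrability, $\hat D$ and its first two derivatives converge locally uniformly to those of the population potential $D$ of $G$. Thus $D'=0$ on the support of $G$.

Suppose that $D''(z)>0$ at a support point $z$. For large $N$, the function $\hat D''$ is then positive on a fixed interval around $z$, so $\hat D'$ has at most one zero there. This interval contains at least two components, which must therefore coincide. Moving them in opposite directions gives negative curvature, a contradiction.

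By Theorem 3.2, $G=G^*$. The other two limits follow from $|\log q_{G_N}(y)|\le C(1+y^2)$.

*The iteration.* Let $\pi_i(y)=\varphi(y-u_i)/(kq_u(y))\in(0,1]$. The Hessian of $-\log q_u(y)$ in $u$ is $\mathrm{diag}(\pi_i)$ minus a covariance matrix, so $\nabla^2\hat H\preceq I$. The update

$$u_i\leftarrow u_i+\eta\int\pi_i(y)(y-u_i)\,\hat P(dy)$$

is a convex combination of $u_i$ and the labels, so the trajectories are bounded. The empirical loss is real-analytic, and Fact 1 completes the proof. ∎

### A.5 The Statistical Bounds

**Proof (of Corollary 1).** By Lemma 2.1, $\Delta^2\le C/(\delta N)$ with probability at least $1-\delta$. Apply Theorem 3.3 with $\epsilon=\Delta+1/k$. If $\epsilon>1$, the claim is trivial because both divergences are at most $C$.

For $k\ge\sqrt N$, taking $\alpha=1/2$ in (4) gives

$$\hat H(u)=-\frac1N\sum_j\log p(y_j)+O_P(N^{-3/4}),$$

uniformly over the stable points. The central limit theorem finishes the proof. ∎

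**Proof (of Theorem 5.1).** Write $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$, so that $d_H^2\le\mathrm{KL}$.

(i) Take $f^*\equiv0$ and $f^*\equiv N^{-1/2}$. The two label densities satisfy $d_H^2=2(1-e^{-1/(8N)})\ge1/(5N)$. By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation. Hence under one of them, $\hat q$ misses the truth by at least half that Hellinger distance with probability at least $1/4$.

(ii) Let $G^*$ put mass $1/(2k)$ at $B$ and the rest at $-B$. In the variable $t=(z+B)/(2B)\in[0,1]$, its first two moments both equal $1/(2k)$. For the model, $\sum_it_i\le0.6$ implies $\sum_it_i^2\le0.36$. So one of the two moments is wrong by at least $0.1/k$.

These moments are the expectations of $g(Y)=(Y+B)/(2B)$ and $g(Y)=((Y+B)^2-1)/(4B^2)$. For both choices, Cauchy–Schwarz gives $|\int g\,(p-q_u)|\le C\,d_H(p,q_u)$, which proves (ii).

(iii) Minimize $\hat H$ over $\mathcal U=[-B,-B/2]^{k/3}\times[B/2,B]^{2k/3}$. Write $q_u=\frac13q_-+\frac23q_+$ according to the two groups, and put $\varphi_\pm=\varphi(\cdot\mp B)$ and $h_0=\frac12\log(2\pi e)$. Then

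$$\hat H=h_0+\tfrac12\log\tfrac92+\tfrac12\mathrm{KL}(\varphi_+\|q_+)+\tfrac12\mathrm{KL}(\varphi_-\|q_-)-R,$$

where

$$R=\tfrac12\int\varphi_+\log\Big(1+\frac{q_-}{2q_+}\Big)+\tfrac12\int\varphi_-\log\Big(1+\frac{2q_+}{q_-}\Big)\ge0 .$$

On $\mathcal U$ we have $q_-/q_+\le\max\big(e^{-B(y-B/4)},e^{-2B(y-B/4)}\big)$, which gives $\int\varphi_+\sqrt{q_-/q_+}\le2e^{-B^2/4}$. By symmetry and $\log(1+x)\le\sqrt x$, it follows that $R\le3e^{-B^2/4}$.

Suppose that some $u_i=B/2$. Then $q_+$ gives $(-\infty,B]$ mass at least $\frac12+\frac1{3k}$. By Pinsker's inequality,

$$\tfrac12\mathrm{KL}(\varphi_+\|q_+)\ge\frac1{9k^2}>3e^{-B^2/4}.$$

Such a point is therefore worse than the point of $\mathcal U$ with all $u_i=\pm B$. The same holds if some $u_i=-B/2$.

So the minimizer over $\mathcal U$ has no coordinate at $\pm B/2$, and it is a local minimizer on $[-B,B]^k$. Since $h(Y)\le h_0+\log2$, its error satisfies

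$$\mathrm{KL}(p\|q_u)\ge\tfrac12\log\tfrac98-3e^{-B^2/4}\ge\tfrac1{20}.$$

∎
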